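# Audited Momentum for Robust Federated Learning: A Relative Gradient Error α Costs Only α^Θ(1) in the Accelerated Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Under data heterogeneity, robust aggregation gives the server a gradient with a relative error $\alpha$, where $\alpha^2$ is proportional to the fraction of adversarial workers. For smooth strongly convex losses with condition number $\chi$, Nesterov's complexity $\sqrt\chi$ was known to survive only for $\alpha\lesssim\chi^{-1/4}$, while the known obstruction starts at $\alpha\approx1/\log\chi$. We close this exponential gap up to a power. Our method, *audited momentum*, reaches the optimal error floor in $\widetilde{\mathcal O}(\chi^{1/2+\alpha^{1/20}})$ rounds for every sufficiently small $\alpha$. Conversely, every method that sees only the inexact gradients needs $\Omega(\chi^{1/2+\alpha/4\pi})$ rounds. Both bounds hold in two models: one query per round with memoryless errors, and a batch of queries per round with fully adaptive errors. In particular, the largest relative error compatible with $\widetilde{\mathcal O}(\sqrt\chi)$ rounds is $(\log\chi)^{-\Theta(1)}$.

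## 1 Introduction

In federated learning, a *server* trains a model from gradients computed by *workers* on their own data. Some workers may be faulty or malicious (*Byzantine*), so the server replaces averaging by a robust aggregation rule. Nearest-neighbor mixing makes the classical rules order-optimal (Allouah et al., 2023a), and adaptive robust clipping (ARC) can be added without losing this property (Allouah et al., 2025). Gradient descent with such a rule, called Robust-DGD, reaches the smallest possible error up to a constant (Allouah et al., 2023b).

Robust-DGD is slow, however. It needs about $\chi$ rounds on a loss with condition number $\chi$, whereas $\sqrt\chi$ rounds suffice without adversaries (Nesterov, 1983). The obstacle is that the aggregate is correct only up to a fraction $\alpha$ of the gradient's norm, and momentum accumulates such errors. This is the relative noise model of Polyak (1987), which also describes rounding and compression.

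The best published bound in this model is about $\sqrt\chi+\alpha^2\chi$ rounds (Gaucher et al., 2026). On the other side, Vasin & Gasnikov (2026) showed that errors $\alpha=\Omega(1/\log\chi)$ degrade the classical rate. This leaves a basic question: *how much relative error can acceleration withstand?*

**Main results & contributions.** Comparisons with earlier work are in Section 5.

*(1) Audited momentum.* We organize momentum in a binary tree. At each time scale, an *audit* compares the average gradient reported over a block of steps with a fresh estimate. The error of that estimate is relative to the average, which may be far smaller than the individual gradients. Auditing every block in turn would be too expensive, but a sparse random sample of audits suffices.

*(2) Improved learning guarantee.* The method reaches the optimal error floor in $\widetilde{\mathcal O}(\chi^{1/2+\alpha^{1/20}})$ rounds (Theorem 4.1). Nesterov's rate therefore survives, up to logarithms, errors as large as $1/\mathrm{polylog}(\chi)$.

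*(3) The optimal exponent, up to a power of $\alpha$.* The lower bound $\Omega(\chi^{1/2+\alpha/4\pi})$ holds for all randomized and batched methods (Theorem 4.2). Hence the optimal exponent is $\frac12+\alpha^{\Theta(1)}$.

## 2 Problem Statement and Relevant Background

There are $n$ workers, of which $f$ are adversarial. Each worker $i$ in the honest set $\mathcal H$ has a differentiable loss $\mathcal L_i$ on $\mathbb R^d$. The server wants to minimize $\mathcal L=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\mathcal L_i$. We assume that $\mathcal L$ is $L$-smooth and $\mu$-strongly convex, with minimizer $\theta^*$ and minimum $\mathcal L^*$, and we write $\chi=L/\mu$. The local losses need not be convex.

**Definition 2.1** (Karimireddy et al., 2020). The honest losses have *$(G,B)$-gradient dissimilarity* if, for all $\theta$,
$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L(\theta)\|^2\le G^2+B^2\|\nabla\mathcal L(\theta)\|^2 .$$

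**Definition 2.2** (Allouah et al., 2023a). A rule $\mathbf F$ is *$(f,\kappa)$-robust* if, for all $x_1,\dots,x_n$ and every set $S$ of $n-f$ indices with mean $\bar x_S$,
$$\|\mathbf F(x_1,\dots,x_n)-\bar x_S\|^2\le\frac{\kappa}{|S|}\sum_{i\in S}\|x_i-\bar x_S\|^2 .$$

For $n\ge3f$, trimmed mean preceded by mixing has $\kappa=\mathcal O(f/n)$, with or without ARC (Allouah et al., 2023a; 2025).

When the server broadcasts a *query* $\theta$ and aggregates the replies, it obtains an *answer* $v$ with
$$\|v-\nabla\mathcal L(\theta)\|^2\le\alpha^2\|\nabla\mathcal L(\theta)\|^2+\zeta^2,\qquad\alpha^2=\kappa B^2,\quad\zeta^2=\kappa G^2. \tag{1}$$
We use the workers only through (1), so our results apply to any source of such errors.

**Two models.** In both models, $\mathcal L$ is fixed before the run and the server may toss coins.

- *Memoryless errors, one query per round.* The answer is an arbitrary fixed function of the query, and possibly of fresh randomness, subject to (1). This is the usual inexact gradient $\widetilde\nabla\mathcal L(\theta)$. It covers rounding, poisoned data, and attacks computed from the current honest gradients.
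- *Adaptive errors, one batch per round.* The server may broadcast several queries at once. Subject to (1), the answers may depend on the whole history, including the coins already tossed.

**General limitations on robustness.** For $f/n<1/(2+B^2)$, no algorithm can guarantee an excess loss below $\frac{G^2}{8\mu}\cdot\frac f{n-(2+B^2)f}$ (Allouah et al., 2023b, Theorem 1). An error floor $\mathcal O(\zeta^2/\mu)$ is therefore optimal when $\kappa=\mathcal O(f/n)$.

## 3 Audited Momentum and its Properties

Fix a power of two $J$, at least a large universal constant $J_0$, and assume $\alpha\le J^{-19}$. Set
$$\beta=J^{-1},\quad M=2^k=J^{12},\quad\Lambda=J^{15},\quad m=J^{35},$$
$$\omega=J^{-17},\quad c=J^{-21},\quad\rho=J^{-38},\quad\gamma_{\min}=\rho/L .$$

We construct a recursive procedure $\mathbf{Prox}(y,\gamma,u)$. It returns a pair $(p,v)$ approximating the minimizer of $\mathcal L(x)+\|x-y\|^2/(2\gamma)$ and the gradient of $\mathcal L$ there. The input $u$ is a guess for $v$.

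**Definition 3.1.** A *certificate* for a call is an affine function $\ell\le\mathcal L$. It may be random and is unknown to the server. Writing $g$ for its slope, set
$$e=v-g,\qquad\phi=\mathcal L(p)-\ell(p),\qquad r=\frac{y-p}\gamma-v,\qquad D=\frac\phi\gamma+\|r\|^2 .$$
The call is *sound* if it has a certificate such that, given the history before the call,
$$\mathbb E\big[\|e\|^2+cD\big]\le\rho\,\mathbb E\big[\|g\|^2+\|v-u\|^2\big]+\zeta^2. \tag{2}$$

The constants in (2) do not depend on $\gamma$. They must therefore be reproduced exactly at every depth of the recursion.

**Description of audited momentum.** Within a call $\mathbf{Prox}(y,\gamma,u)$ with $\gamma>\gamma_{\min}$, put
$$H=\min\{J,\lceil\log_4(\gamma/\gamma_{\min})\rceil+\log_2m\},\qquad h=H-\log_2m,\qquad\gamma_i=2\beta\gamma(4-4\beta)^{i-H}.$$
All recursive calls are made through $\mathbf{Sub}(w,\sigma)$. It sets $\sigma'=(1/\sigma+1/\gamma)^{-1}$, computes
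$$(p,v)=\mathbf{Prox}\Big(\sigma'\Big(\frac w\sigma+\frac y\gamma\Big),\ \sigma',\ \frac{y-w}\gamma\Big),$$
and returns $p$ and $\tilde v=v+(p-y)/\gamma$.

An *epoch* traverses a complete binary tree of height $H$. A node $a$ has level $|a|$, with leaves at level $0$, and children $a_1,a_2$. We write $\gamma_a=\gamma_{|a|}$.

> **Algorithm 1: $\mathbf{Run}(a,x,z)$, at a node of level $i$.**
>
> 1. If $i=0$, compute $(p_a,\tilde v_a)=\mathbf{Sub}((1-\beta)x+\beta z,\gamma_0)$ and return $(p_a,W_a)$, where $W_a=\tilde v_a$.
> 2. Otherwise, store $z_a=z$ and compute
> $$(x',W_{a_1})=\mathbf{Run}\big(a_1,\ x,\ x+\tfrac{z-x}{2-\beta}\big),$$
> $$(x'',W_{a_2})=\mathbf{Run}\big(a_2,\ x',\ \tfrac{x'+z}2-(J-1)\gamma_{i-1}W_{a_1}\big).$$
> Set $W_a=(W_{a_1}+W_{a_2})/2$.
> 3. If $1\le i-k\le h$, *audit* in parallel the $M$ descendants $b$ of level $i-k$. That is, with $\tau_b=(\tilde v_{b_1}+\tilde v_{b_2})/2$ and $\Gamma_b=J\Lambda\gamma_b$, compute
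> $$(p_b,\tilde v_b)=\mathbf{Sub}(z_b+\Gamma_b\tau_b,\Gamma_b),\qquad\delta_b=\tilde v_b-\tau_b .$$
> Then draw one of these $b$ uniformly and add its $\delta_b$ to $W_a$.
> 4. Return $(x'',W_a)$.

> **Algorithm 2: $\mathbf{Prox}(y,\gamma,u)$.**
>
> If $\gamma\le\gamma_{\min}$, query $y-\gamma u$, call the answer $v$, and return $(y-\gamma v,v)$. Otherwise:
>
> **Phase 1.** Let $x_0$ be the point returned by $\mathbf{Sub}(y-\gamma u,\gamma_0)$. For $s=1,\dots,K$, where $K=12J^2$, let $x_s$ be the point returned by $\mathbf{Run}(\text{root},x_{s-1},x_{s-1})$.
>
> **Phase 2.** Set $w_1=x_K$. For $j=1,\dots,J$, compute $(p_j,\tilde v_j)=\mathbf{Sub}(w_j,\gamma/J^3)$ and $w_{j+1}=w_j-\gamma\tilde v_j/J^3$.
>
> **Phase 3.** Let $t_s=(1-\beta/4)^{K-s}$. Draw one call of Phase 1, the *witness*. The call at node $a$ of epoch $s$ has probability proportional to $t_s\gamma_a$, and the initial call to $t_0\gamma_0$. Give weight $\omega_q=\omega$ to the witness and $\omega_q=(1-\omega)/J$ to each call $q$ of Phase 2. Return $\sum_q\omega_q(p_q,v_q)$.

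In the batched model, the algorithms run as written. In the memoryless model they run *lazily*: an audit is executed only when its value is needed.

**Robustness guarantee.** The procedure has the following two properties, proved in Appendices B and A respectively.

**Theorem 3.2.** In both models, every call of $\mathbf{Prox}$ is sound. This requires only that $\mathcal L$ be convex and $L$-smooth.

**Lemma 3.3.** Let $\gamma_*=J^{-114}/L$ and $\eta=2(\log_2J)/J$. In both models, a call with step $\gamma\ge\gamma_*$ takes at most $(\gamma/\gamma_*)^{1/2+\eta}$ rounds. In the batched model it makes at most $(\gamma/\gamma_*)^{3/4}$ queries in total.

## 4 Improved Guarantee with Audited Momentum

### 4.1 Improvement of convergence guarantees

Starting from $\theta_1$, the server sets $\gamma=c/\mu$ and iterates
$$(p_t,v_t)=\mathbf{Prox}(\theta_t,\gamma,0),\qquad\theta_{t+1}=\theta_t-\gamma v_t,\qquad t=1,\dots,T. \tag{3}$$
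It outputs the average $\hat\theta$ of the $p_t$, with weights proportional to $(1+c/8)^t$. The proofs for this section are in Appendix C.

**Theorem 4.1.** There are universal constants $\alpha_0,C>0$ with the following property. Let $\alpha\le\alpha_0$ and $0<\varepsilon\le1/2$. For suitable $J$ and $T$, in both models, method (3) achieves
$$\mathbb E\,\mathcal L(\hat\theta)-\mathcal L^*\le\varepsilon\mu\|\theta_1-\theta^*\|^2+\frac{12\zeta^2}\mu$$
within
$$C(\log 3\chi)^C\;\chi^{\frac12+\alpha^{1/20}}\log\frac1\varepsilon$$
rounds. In the batched model, the total number of queries is at most $C(\log3\chi)^C\chi^{3/4}\log(1/\varepsilon)$.

If $\mathcal L$ is only convex, has a minimizer $\theta^*$, and $\zeta=0$, then one call of $\mathbf{Prox}$ achieves expected excess loss $\varepsilon L\|\theta_1-\theta^*\|^2$ within $C(\log(3/\varepsilon))^C\varepsilon^{-1/2-\alpha^{1/20}}$ rounds.

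**Influence of $f/n$.** Suppose $\kappa=\mathcal O(f/n)$. The optimal error floor is reached in $\widetilde{\mathcal O}(\sqrt\chi)$ rounds once $B^2f/n\le1/\mathrm{polylog}(\chi)$. The corresponding condition in Gaucher et al. (2026) is $B^2f/n\lesssim\chi^{-1/2}$.

**Practical scope of Theorem 4.1.** The result is asymptotic. The constant $\alpha_0$ is very small, and we have not optimized the powers of $J$.

### 4.2 Tightness

**Theorem 4.2.** Let $0<\alpha<1$, $\zeta=0$, $\chi\ge20$ and $T,Q\ge1$. In sufficiently high dimension, there is a distribution over quadratic losses with condition number $\chi$ and $\|\theta^*\|=1$, and over memoryless errors satisfying (1), with the following property. If a randomized method makes $T$ rounds of at most $Q$ queries and achieves expected excess loss $\varepsilon\mu$, then
$$T\ge\frac14\Big(\frac\chi5\Big)^{\frac12+\frac\alpha{4\pi}}\log\frac1{16\varepsilon}.$$

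This bound concerns methods that rely only on (1). It does not restrict a server that examines individual workers' messages. Together, the two theorems give our main conclusion.

**Corollary 4.3.** In both models:

1. For $0<\alpha\le\alpha_0$, the optimal exponent of $\chi$ in the dimension-free round complexity lies between $\frac12+\frac\alpha{4\pi}$ and $\frac12+\alpha^{1/20}$.
2. As $\chi\to\infty$, the complexity $\sqrt\chi\,\mathrm{polylog}(\chi)\log(1/\varepsilon)$ is attainable if $\alpha\le(\log\chi)^{-20}$, and only if $\alpha=\mathcal O(\log\log\chi/\log\chi)$.

## 5 Related Work

Acceleration under relative error was established for $\alpha\lesssim\chi^{-1/2}$ by Kornilov et al. (2023) and Vasin et al. (2025); see also the frequency-domain analysis of Gannot (2022). Gaucher et al. (2026) formulated the reduction (1) and reached $\alpha\lesssim\chi^{-1/4}$ with the optimal error floor. Tyurin et al. (2026) report the analogous rate without strong convexity. For fixed $\alpha>0$, all these bounds have the same exponent as gradient descent. Shi et al. (2025) study Byzantine acceleration with $B=0$, and Jambulapati et al. (2021) accelerate robust regression under a different error condition.

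That relative errors change the accelerated rate is due to Vasin & Gasnikov (2026), who use quadratics with a linear error term. Theorem 4.2 is a version of their obstruction. We prove it because our upper bound uses randomization and batches, so the lower bound must cover both. The random embedding follows Woodworth & Srebro (2016) and Carmon et al. (2020).

Our method borrows several tools. Step 2 of Algorithm 1 is a form of Nesterov's coupling. Certifying proximal steps by approximate subgradients, and averaging those certificates, comes from Solodov & Svaiter (1999) and Monteiro & Svaiter (2010). Building acceleration from inexact proximal calls is the idea of Catalyst (Lin et al., 2015). Sampling differences between consecutive accuracy levels is multilevel Monte Carlo (Giles, 2008), which Asi et al. (2021) applied to proximal points. The new ingredients are the audits and the invariant (2), which together avoid losing a constant factor at each time scale.

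## 6 Conclusion & Discussion

Acceleration tolerates relative errors of size $1/\mathrm{polylog}(\chi)$, and a small constant error $\alpha$ costs $\alpha^{\Theta(1)}$ in the exponent. The guarantee applies to every $(f,\kappa)$-robust rule with small $\kappa B^2$, including rules that use ARC.

**Future direction.** We do not determine the exact power of $\alpha$, which lies between $1/20$ and $1$. Our proof also does not cover adaptive errors with a single query per round, because a skipped audit then has no well-defined value.

## References

- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023a.
- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. NeurIPS, 2023b.
- Y. Allouah, R. Guerraoui, N. Gupta, A. Jellouli, G. Rizk, J. Stephan. Adaptive gradient clipping for robust federated learning. ICLR, 2025.
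- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- O. Gannot. A frequency-domain analysis of inexact gradient methods. Math. Program., 2022.
- R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.
- M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
- A. Jambulapati, J. Li, T. Schramm, K. Tian. Robust regression revisited: Acceleration and improved estimation rates. NeurIPS, 2021.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- N. Kornilov et al. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.
- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
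- R. Monteiro, B. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim., 2010.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl., 1983.
- B. Polyak. *Introduction to Optimization*. 1987.
- Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
- M. Solodov, B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal., 1999.
- A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
- A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
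- A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Additional Details on Audited Momentum

Throughout the appendices, $\lesssim$, $\asymp$ and $C$ hide universal constants, and $J_0$ is chosen after all of them. Since $(1-\beta)^J\ge1/4$,
$$2\cdot4^{i-H}\gamma/J\le\gamma_i\le8\cdot4^{i-H}\gamma/J. \tag{4}$$
In particular, every step passed to $\mathbf{Sub}$ is at most $\gamma/J^3$. The recursion is therefore finite, and we may argue by induction on its depth.

### A.1 Design

Two consecutive blocks of steps behave like one block whose step is $4(1-\beta)$ times larger. Thus $J$ levels lose only a constant factor in total. The danger is that the errors in a block may add up while its gradients cancel, and audits correct this.

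Using only one audit in $M$ multiplies the variance of the correction by $M$. An audit with step $J\Lambda\gamma_a$ pays for that variance, because a large correction comes with a better certificate; see (10). Such an audit costs as much as $\sqrt M\,\mathrm{poly}(J)$ blocks, so the sampled audits are cheap overall.

Laziness does not change the output in the memoryless model. Assign in advance an independent seed to every coin and every potential query. Each value is then a function of the seeds, regardless of when, or whether, the other values are computed. It therefore suffices to prove Theorem 3.2 for the algorithms as written.

### A.2 Computational complexity: proof of Lemma 3.3

Note that $\gamma_*=\gamma_{\min}/(m^2J^6)$. A call with $\gamma\le\gamma_{\min}$ makes one query, so the claims hold. Otherwise $4^H\le4m^2\gamma/\gamma_{\min}$, and by (4) every recursive step is at least $\gamma_0/2\ge\gamma_*$.

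Let $N=(\gamma/\gamma_*)^{1/2+\eta}$. By induction, $\mathbf{Sub}(\cdot,\sigma)$ takes at most $(\sigma/\gamma)^{1/2+\eta}N$ rounds.

*Leaves and the initial call.* There are $\mathcal O(J^22^H)$ of these, each with step $\gamma_0\le4^{-H}\gamma$. If $H=J$, they cost $\mathcal O(J^24^{-J\eta}N)=\mathcal O(N/J^2)$. If $H<J$, each is a single query, and they cost $\mathcal O(J^2m\sqrt{\gamma/\gamma_{\min}})=\mathcal O(N/J)$.

*Audits.* In each epoch, $2^{H-i}/M$ nodes of level $i$ are drawn, for $1\le i\le h$. Evaluating one lazily requires at most $2^{i-j}$ audits of each level $j\le i$. An epoch thus executes at most $J2^{H-j}/M$ audits of level $j$, and the witness adds at most $2^{H-j}/m$. Each has step at most $8\Lambda4^{j-H}\gamma$. Summing over levels and epochs gives
$$\mathcal O\big(KJ^2\sqrt\Lambda\,N/M\big)=\mathcal O(N/\sqrt J)$$
rounds. In the batched model, $M$ parallel audits take as long as one, so the same bound holds.

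*Phase 2.* It costs at most $J\cdot J^{-3/2}N$.

The total is at most $N$ for $J\ge J_0$.

For the number of queries in the batched model, count every call and use the exponent $3/4$. As fractions of $(\gamma/\gamma_*)^{3/4}$, the three contributions are $\mathcal O(J^2m^{-1/2})$, $\mathcal O(J^2\Lambda^{3/4}m^{-1/2})$ and $J^{-5/4}$. Their sum is at most $1$. ∎

## B Proof of Theorem 3.2

We condition on the history before the call. All random variables below are then bounded, because there are finitely many queries and the answers grow at most linearly with the query.

If $\gamma\le\gamma_{\min}$, take the tangent plane at the query as the certificate. Then $r=0$ and $D\le L\gamma\|v-u\|^2/2\le\rho\|v-u\|^2$. Since $\alpha^2\le\rho$, (1) gives (2).

From now on, $\gamma>\gamma_{\min}$ and all recursive calls are sound.

### B.1 A shifted objective

Let $\bar e$ be the mean of the errors $e$ of the $J$ calls in Phase 2. Define
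$$F(x)=\mathcal L(x)+\langle\bar e,x\rangle+\frac{\|x-y\|^2}{2\gamma}.$$
Let $x^*$ be its minimizer, $\Delta_s=F(x_s)-F(x^*)$, and $R=\|y-\gamma u-x^*\|$. Strong convexity gives $\|x_s-x^*\|^2\le2\gamma\Delta_s$. Since $F$ depends on the whole run, we derive each inequality involving $F$ pathwise before taking expectations.

Consider a call $\mathbf{Sub}(w,\sigma)$ with certificate $\ell$. Let $\tilde\ell$ be the sum of $\ell$, $\langle\bar e,\cdot\rangle$, and the tangent plane of $\|\cdot-y\|^2/(2\gamma)$ at $p$. Its slope and error are
$$\tilde g=g+\bar e+\frac{p-y}\gamma,\qquad\tilde e=\tilde v-\tilde g=e-\bar e .$$
The definitions give
$$\tilde\ell\le F,\qquad F(p)-\tilde\ell(p)=\phi,\qquad w-p=\sigma(\tilde v+r),\qquad\phi+\sigma\|r\|^2\le\sigma D. \tag{5}$$

**Lemma B.1.** Under (5), for $w^+=w-\sigma\tilde v$ and every $x$,
$$F(p)\le\tilde\ell(w)-\tfrac\sigma2\|\tilde g\|^2+\sigma(\|\tilde e\|^2+D), \tag{6}$$
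$$\|w^+-x\|^2+\tfrac{\sigma^2}2\|\tilde v\|^2\le\|w-x\|^2-2\sigma(F(p)-F(x))+2\sigma\|\tilde e\|\|p-x\|+2\sigma^2D. \tag{7}$$

*Proof.* We have $F(p)=\tilde\ell(w)-\sigma\langle\tilde g,\tilde g+\tilde e+r\rangle+\phi$, and Young's inequality gives (6). Next,
$$\|w^+-x\|^2=\|w-x\|^2-2\sigma\langle\tilde v,p-x\rangle-\sigma^2\|\tilde v\|^2-2\sigma^2\langle\tilde v,r\rangle .$$
Now use $\langle\tilde g,p-x\rangle\ge F(p)-\phi-F(x)$ and $-2\langle\tilde v,r\rangle\le\frac12\|\tilde v\|^2+2\|r\|^2$. ∎

### B.2 One epoch

Each node of level at most $h$ has its own call. At higher nodes, define $\tilde\ell_a,\tilde g_a,\tilde v_a,\tilde e_a$ as the means over the two children. Set $\delta_a=0$ at those nodes and at the leaves.

**Lemma B.2.** In each epoch,
$$\sum_a\gamma_a\mathbb E\|W_a-\tilde v_a\|^2\le2JM\sum_b\gamma_b\mathbb E\|\delta_b\|^2 .$$

*Proof.* At a node $a$ that executes step 3, let $\xi_a$ be the drawn $\delta_b$ minus the mean of the $M$ candidates. Set $\xi_a=0$ elsewhere. Each draw is made after its candidates are fixed, so the $\xi_a$ are martingale differences.

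Write $b\preceq a$ when $b$ is in the subtree of $a$. Unrolling the recursions for $W_a$ and $\tilde v_a$ gives
$$2^{|a|}(W_a-\tilde v_a)=\sum_{b\preceq a}2^{|b|}\xi_b-\sum_{b\preceq a,\ |b|>|a|-k}2^{|b|}\delta_b .$$
Each sum on the right has mean square at most $M\sum_{b\preceq a}4^{|b|}\mathbb E\|\delta_b\|^2$. For the first, use orthogonality and $4^k/M=M$. For the second, use Cauchy–Schwarz, since it has fewer than $M$ terms.

As $\gamma_i/4^i$ decreases with $i$, it follows that
$$\gamma_a\mathbb E\|W_a-\tilde v_a\|^2\le2M\sum_{b\preceq a}\gamma_b\mathbb E\|\delta_b\|^2 .$$
Sum over $a$, noting that each non-leaf lies in at most $J$ subtrees. ∎

For epoch $s$, define
$$X_s=\sum_{a\ne\text{root}}\gamma_a\big(\beta\|\tilde g_a\|^2+J\|W_a-\tilde g_a\|^2+\Lambda\|\delta_a\|^2\big),\qquad Y_s=\sum_{|a|\le h}\gamma_a\big(Jm\|\tilde e_a\|^2+\Lambda D_a\big).$$

**Lemma B.3.** We have
$$\mathbb E\big[\Delta_s+X_s/16\big]\le(1-\beta/2)\,\mathbb E\Delta_{s-1}+C\,\mathbb EY_s. \tag{8}$$
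Moreover, every call of the epoch satisfies
$$\|p_a-x^*\|^2\lesssim\gamma\Delta_{s-1}+J^2\gamma(X_s+Y_s). \tag{9}$$

*Proof.* If $\mathbf{Run}(a,x,z)$ returns the point $x^+$, define the remainder $Q_a$ by
$$F(x^+)=(1-\beta)F(x)+\beta\tilde\ell_a(z)-\tfrac{\gamma_a}2\|\tilde g_a\|^2+Q_a .$$
At a leaf, (6) and $\tilde\ell_a\le F$ give $Q_a\le\gamma_0(\|\tilde e_a\|^2+D_a)$.

*Merging two children.* Let $|a|=i\ge1$, and index the children by $1$ and $2$. Since $\tilde\ell_1,\tilde\ell_2$ are affine minorants of $F$,
$$F(x')\le\big(1-\tfrac\beta{2-\beta}\big)F(x)+\tfrac\beta{2-\beta}\tilde\ell_1(z)-\tfrac{\gamma_{i-1}}2\|\tilde g_1\|^2+Q_1,$$
$$F(x'')\le\big(1-\tfrac\beta2\big)F(x')+\tfrac\beta2\tilde\ell_2(z)-(1-\beta)\gamma_{i-1}\langle\tilde g_2,W_1\rangle-\tfrac{\gamma_{i-1}}2\|\tilde g_2\|^2+Q_2 .$$
Let $\bar\ell=(\tilde\ell_1+\tilde\ell_2)/2$, with slope $\bar g$. Substitute the first inequality into the second, and use
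$$(1-\beta)\gamma_{i-1}\|\tilde g_1+\tilde g_2\|^2=\gamma_i\|\bar g\|^2,\qquad|\langle\tilde g_2,W_1-\tilde g_1\rangle|\le\tfrac\beta4\|\tilde g_2\|^2+J\|W_1-\tilde g_1\|^2 .$$
This yields
$$Q_a\le\big(1-\tfrac\beta2\big)Q_1+Q_2-\tfrac\beta4\gamma_{i-1}\big(\|\tilde g_1\|^2+\|\tilde g_2\|^2\big)+J\gamma_{i-1}\|W_1-\tilde g_1\|^2+P_a,$$
where
$$P_a=\beta\big(\bar\ell(z)-\tilde\ell_a(z)\big)+\tfrac{\gamma_i}2\big(\|\tilde g_a\|^2-\|\bar g\|^2\big).$$
If $i>h$, then $P_a=0$.

*The audit.* Suppose $i\le h$, and let $d_a=\tilde e_a-(\tilde e_1+\tilde e_2)/2$. Then $\tilde g_a-\bar g=\delta_a-d_a$. By (5), $z-p_a=\Gamma_a(\delta_a+r_a)$ and $\tilde\ell_a(p_a)\ge\bar\ell(p_a)-\phi_a$. Hence
$$\tilde\ell_a(z)-\bar\ell(z)\ge\Gamma_a\langle\delta_a-d_a,\delta_a+r_a\rangle-\phi_a\ge\tfrac{\Gamma_a}2\big(\|\delta_a\|^2-\|d_a\|^2\big)-\Gamma_aD_a. \tag{10}$$
The last step uses the identity $2\langle\delta-d,\delta+r\rangle=\|\delta\|^2-\|d\|^2-\|r\|^2+\|\delta-d+r\|^2$. Also,
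$$\tfrac12\big(\|\tilde g_a\|^2-\|\bar g\|^2\big)\le\langle\tilde g_a,\delta_a-d_a\rangle\le\tfrac\beta8\|\tilde g_a\|^2+2J\|\delta_a-d_a\|^2 .$$
Since $\beta\Gamma_a=\Lambda\gamma_a$ and $4J\le\Lambda/6$,
$$P_a\le\gamma_a\big(\tfrac\beta8\|\tilde g_a\|^2-\tfrac\Lambda3\|\delta_a\|^2+\Lambda\|d_a\|^2+\Lambda D_a\big).$$

*Summing over the tree.* When the recursion for $Q_a$ is unrolled, each node receives a weight in $[(1-\beta/2)^H,1]\subset[\frac12,1]$. This weight is at most that of its parent, so the parent's term $-\frac\beta4\gamma_a\|\tilde g_a\|^2$ dominates the audit's term $\frac\beta8\gamma_a\|\tilde g_a\|^2$. The leaf remainders and the terms in $d_a$ and $D_a$ total $\mathcal O(Y_s)$. Therefore
$$Q_{\rm root}\le\sum_{a\ne\text{root}}\gamma_a\big(-\tfrac\beta{16}\|\tilde g_a\|^2-\tfrac\Lambda6\|\delta_a\|^2+J\|W_a-\tilde g_a\|^2\big)+CY_s .$$
For $i>h$, Jensen's inequality gives $\sum_{|a|=i}\gamma_a\|\tilde e_a\|^2\le2^{i-h}\sum_{|a|=h}\gamma_a\|\tilde e_a\|^2$. Thus $J\sum_a\gamma_a\|\tilde e_a\|^2\lesssim Y_s$, and Lemma B.2 gives
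$$J\sum_a\gamma_a\mathbb E\|W_a-\tilde g_a\|^2\le\frac{4\Lambda}J\sum_a\gamma_a\mathbb E\|\delta_a\|^2+C\,\mathbb EY_s .$$
It follows that $\mathbb E[Q_{\rm root}+X_s/16]\le C\,\mathbb EY_s$.

At the root, $x=z=x_{s-1}$ and $\gamma_H=2\beta\gamma$, so
$$\beta\big(\tilde\ell_{\rm root}(z)-F(x^*)\big)-\tfrac{\gamma_H}2\|\tilde g_{\rm root}\|^2\le\frac{\beta^2\|z-x^*\|^2}{2\gamma_H}\le\frac\beta2\Delta_{s-1}.$$
This proves (8).

*Positions.* Every argument of $\mathbf{Run}$, and every leaf output, is a convex combination of earlier such points plus at most one displacement. The displacements are $-(J-1)\gamma_aW_a$ for left children and $-\gamma_0(W_a+r_a)$ for leaves. Each is introduced once. All these points are therefore within
$$2J\sum_{a\ne\rm root}\gamma_a\|W_a\|+\sum_{|a|=0}\gamma_0\|r_a\|$$
of $x_{s-1}$. We have $\sum_a\gamma_a\lesssim\gamma/J$ and $\sum_{a\ne\rm root}\gamma_a\|W_a\|^2\le2JX_s$. By Cauchy–Schwarz, the squared distance is $\mathcal O(J^2\gamma(X_s+Y_s))$.

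For an audit, $\Gamma_a\le\gamma$ gives
$$\|p_a-z_a\|^2\le\gamma J\Lambda\gamma_a\|\delta_a+r_a\|^2\lesssim J\gamma(X_s+Y_s).$$
This proves (9). ∎

### B.3 The two phases

For a quantity $Z_q$ attached to calls, let $\mathsf W[Z]$ be its expected value at the witness, and let $\mathsf O[Z]=\mathbb E\sum_q\omega_qZ_q$. For $Z\ge0$ we have $\mathsf W[Z]\le J^{17}\mathsf O[Z]$. Define
$$\mathcal C=J^3e^{-J}\,\frac{\mathbb ER^2}{\gamma^2}+J^{21}\,\mathsf O[\|\tilde e\|^2]+\mathsf O[D].$$

**Lemma B.4.** Phase 1 satisfies
$$\mathbb E\Delta_K\lesssim\gamma\,\mathcal C/J^3,\qquad\mathsf W[\|\tilde g\|^2+\|\tilde v\|^2]\lesssim J^{33}\mathcal C,\qquad\mathsf W[\|p-x^*\|^2]\lesssim\gamma^2\mathcal C/J^2 .$$

*Proof.* For the initial call, (6) gives
$$\Delta_0+\tfrac{\gamma_0}4\|\tilde g\|^2\le R^2/\gamma_0+\gamma_0(\|\tilde e\|^2+D).$$
Multiply this by $t_0$, multiply (8) by $t_s$, and sum. By (4), we have $\sum_{|a|\le h}\gamma_a\asymp\gamma/(Jm)$. As $\sum_st_s\asymp J$, the normalizing constant of the witness distribution is $\asymp\gamma/m$. Also $t_0\le e^{-3J}$, so $t_0/\gamma_0\le e^{-J}/\gamma$. We obtain
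$$\mathbb E\Delta_K+\sum_{s=1}^Kt_s\,\mathbb E[\beta\Delta_{s-1}+X_s+Y_s]+\frac\gamma{Jm}\mathsf W[\|\tilde g\|^2]$$
$$\lesssim\gamma\Big(e^{-J}\frac{\mathbb ER^2}{\gamma^2}+J\,\mathsf W[\|\tilde e\|^2]+\frac\Lambda m\mathsf W[D]\Big)\le\frac{\gamma\,\mathcal C}{J^3}.$$
This gives the first two claims.

The witness lies in epoch $s$ with probability $\mathcal O(t_s/J)$, so (9) gives the third. The initial call is covered by the term $s=1$: it has probability $\mathcal O(t_1/J)$, and $\|x_0-x^*\|^2\le2\gamma\Delta_0$. ∎

In what follows, an overline denotes the mean over the $J$ calls of Phase 2.

**Lemma B.5.** Phase 2 satisfies
$$\mathbb E\big\|\overline{\tilde v}\big\|^2\lesssim\mathcal C/J,\qquad\mathbb E\,\overline{\|\tilde g\|^2}\lesssim\mathcal C,\qquad\mathbb E\max_j\|p_j-x_K\|^2\lesssim\gamma^2\mathcal C/J^4 .$$

*Proof.* Let $\sigma=\gamma/J^3$ and $\Xi=\overline{\|\tilde v\|+\|r\|}$. Then $\|p_j-x_K\|\le\sigma J\Xi$ and $\Xi^2\le2\,\overline{\|\tilde v\|^2}+2\overline D$. Sum (7) with $x=x_K$, use $F(p_j)-F(x_K)\ge-\Delta_K$, and divide by $\sigma^2J$:
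$$J\big\|\overline{\tilde v}\big\|^2+\tfrac12\overline{\|\tilde v\|^2}\le\frac{2\Delta_K}\sigma+2J\,\Xi\,\overline{\|\tilde e\|}+2\overline D .$$
The middle term on the right is at most $\Xi^2/8+8J^2\,\overline{\|\tilde e\|^2}$. Hence
$$J\big\|\overline{\tilde v}\big\|^2+\tfrac14\overline{\|\tilde v\|^2}\le\frac{2\Delta_K}\sigma+8J^2\,\overline{\|\tilde e\|^2}+3\overline D .$$
By Lemma B.4, the right side has expectation $\mathcal O(\mathcal C)$. All three claims follow. ∎

### B.4 Reproducing the invariant

Certify the output $(p,v)$ by $\ell=\sum_q\omega_q\ell_q$. Let $g,e_{\rm out},\phi_{\rm out},r_{\rm out},D_{\rm out}$ be the resulting quantities. Variances and covariances below are taken with respect to the weights $\omega_q$, and $\star$ denotes the witness.

*Step 1: bounding $D_{\rm out}$.* We have $r_{\rm out}=-(1-\omega)\overline{\tilde v}-\omega\tilde v_\star$. Lemmas B.4 and B.5 give $\mathbb E\|r_{\rm out}\|^2\lesssim\mathcal C/J$.

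Convexity gives $\phi_{\rm out}\le\sum_q\omega_q\phi_q+\operatorname{Cov}(g_q,p_q)$. The definition of $\tilde g_q$ gives $\operatorname{Cov}(g_q,p_q)\le\operatorname{Cov}(\tilde g_q,p_q)$. Thus
$$\phi_{\rm out}\le\sum_q\omega_q\phi_q+(1-\omega)\,\overline{\langle\tilde g_j,p_j-\overline p\rangle}+\omega(1-\omega)\big\langle\tilde g_\star-\overline{\tilde g},\ p_\star-\overline p\big\rangle .$$
Since $\phi_q\le\gamma D_q/J^3$, the first term has expectation $\mathcal O(\gamma\mathcal C/J^3)$. By Cauchy–Schwarz and the two lemmas, the other terms have expectations $\mathcal O(\gamma\mathcal C/J^2)$ and $\mathcal O(\gamma\mathcal C\,J^{-17}J^{31/2})$. Therefore
$$\mathbb ED_{\rm out}\lesssim\mathcal C/J. \tag{11}$$

*Step 2: bounding $e_{\rm out}$.* Our choice of $\bar e$ gives $\sum_q\omega_q\tilde e_q=\omega\tilde e_\star$. Hence
$$\|e_{\rm out}\|^2=\sum_q\omega_q\|e_q\|^2-\operatorname{Var}(\tilde e_q)\le\sum_q\omega_q\big(\|e_q\|^2-\tfrac12\|\tilde e_q\|^2\big). \tag{12}$$
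The witness is drawn independently of all calls, so $\mathsf O$ is a fixed convex combination of expectations over calls. Their soundness yields
$$\mathsf O[\|e\|^2+cD]\le\rho\,\mathsf O[\|g_q\|^2+\|v_q-u_q\|^2]+\zeta^2. \tag{13}$$

For $\mathbf{Sub}(w,\sigma)$ we have $v_q-u_q=\tilde v_q+(\sigma/\gamma)(\tilde v_q+r_q)$. Also, any two certificates satisfy $\langle g_q-g_{q'},p_q-p_{q'}\rangle\ge-\phi_q-\phi_{q'}$. This implies
$$\|g_q-g_{q'}\|^2\le\|\tilde g_q-\tilde g_{q'}\|^2+2(\phi_q+\phi_{q'})/\gamma ,$$
and so $\operatorname{Var}(g_q)\le\sum_q\omega_q(\|\tilde g_q\|^2+2D_q)$. By Lemmas B.4 and B.5,
$$\mathsf O[\|g_q\|^2+\|v_q-u_q\|^2]\le\mathbb E\|g\|^2+CJ^{16}\mathcal C .$$
Since $\rho J^{16}=c/J$, combining this with (11)–(13) gives
$$\mathbb E\big[\|e_{\rm out}\|^2+cD_{\rm out}\big]\le\rho\,\mathbb E\|g\|^2+\zeta^2-\tfrac12\mathsf O[\|\tilde e\|^2]-c\,\mathsf O[D]+\frac CJ\,c\,\mathcal C. \tag{14}$$

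*Step 3: absorbing the last term.* We have $y-\gamma u=p+\gamma(r_{\rm out}+v-u)$. The bounds above give $\mathbb E\|p-x^*\|^2\lesssim\gamma^2\mathcal C$, so
$$\mathbb ER^2/\gamma^2\lesssim\mathbb E\|v-u\|^2+\mathcal C .$$
Substitute this into the definition of $\mathcal C$. For $J\ge J_0$,
$$c\,\mathcal C\le\rho\,\mathbb E\|v-u\|^2+2\,\mathsf O[\|\tilde e\|^2]+2c\,\mathsf O[D].$$
Inserting this in (14), with $C/J\le1/4$, gives (2). ∎

## C Proofs of the Results in Section 4

### C.1 Proof of Theorem 4.1

*Accuracy.* Lemma B.1 also applies to a direct call of $\mathbf{Prox}$, with $F=\mathcal L$. Consider iteration $t$ of (3), and let $\mathcal E_t=\mathcal L(p_t)-\mathcal L^*$. Strong convexity and $\theta_{t+1}=p_t+\gamma r_t$ give
$$2\|e_t\|\|p_t-\theta^*\|\le\frac{2\|e_t\|^2}\mu+\mathcal E_t,\qquad\frac c8\|\theta_{t+1}-\theta^*\|^2\le\frac\gamma2\mathcal E_t+\frac{c\gamma^2}4D_t .$$
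Together with (7), these yield
$$\Big(1+\frac c8\Big)\|\theta_{t+1}-\theta^*\|^2+\frac\gamma2\mathcal E_t\le\|\theta_t-\theta^*\|^2+\frac{3\gamma^2}c\big(\|e_t\|^2+cD_t\big)-\frac{\gamma^2}2\|v_t\|^2 .$$
By (2) and $\|g_t\|^2\le2\|v_t\|^2+2\|e_t\|^2$,
$$\mathbb E[\|e_t\|^2+cD_t]\le6\rho\,\mathbb E\|v_t\|^2+2\zeta^2 .$$
Since $18\rho/c\le1/2$, the last two terms of the recursion have total expectation at most $6\gamma\zeta^2/\mu$. Multiply by $(1+c/8)^{t-1}$, sum over $t$, and use convexity:
$$\mathbb E\,\mathcal L(\hat\theta)-\mathcal L^*\le\frac{2\mu}c\Big(1+\frac c8\Big)^{1-T}\|\theta_1-\theta^*\|^2+\frac{12\zeta^2}\mu .$$
It suffices to take $T=1+\lceil\frac{16}c\log\frac2{c\varepsilon}\rceil$.

*Complexity.* By Lemma 3.3, the number of rounds is $J^{\mathcal O(1)}\chi^{1/2+\eta}\log(1/\varepsilon)$. In the batched model, the number of queries is $J^{\mathcal O(1)}\chi^{3/4}\log(1/\varepsilon)$. Let $J$ be the largest power of two not exceeding
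$$\min\big\{\alpha^{-1/19},\ \max\{2J_0,\log\chi\}\big\}.$$
If the first entry is the minimum, then $\eta\le\alpha^{1/20}$ for $\alpha\le\alpha_0$. Otherwise $J\ge\frac12\log\chi$, and $\chi^\eta=J^{\mathcal O(1)}$. In both cases $J\lesssim\log3\chi$, which gives the stated bounds.

*The convex case.* Call $\mathbf{Prox}(\theta_1,\gamma,0)$ with $\gamma=1/(\varepsilon L)$. When $\zeta=0$, (2) gives
$$\mathbb E[\|e\|^2+D]\le(6\rho/c)\,\mathbb E\|g\|^2\le\tfrac14\mathbb E\|g\|^2 .$$
By (6),
$$\mathbb E\,\mathcal L(p)-\mathcal L^*\le\mathbb E\big[\|g\|\|\theta_1-\theta^*\|-\tfrac\gamma4\|g\|^2\big]\le\|\theta_1-\theta^*\|^2/\gamma .$$
Choose $J$ as above, with $1/\varepsilon$ in place of $\chi$. ∎

### C.2 Proof of Theorem 4.2

The notation in this proof is independent of Appendix B. By rescaling, take $\mu=4/(\chi-1)$ and $L=4+\mu$. Let $b=2-\alpha/\pi$.

*An operator that reveals one coordinate at a time.* On $\ell^2(\mathbb Z)$, let $(Sx)_j=x_{j+1}$ and define
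$$N=\mu I-S^{-1}(I-S)^b$$
by the binomial series. If $x$ is supported on $j\le t$, then $Nx$ is supported on $j\le t+1$. The Fourier symbol of $N-\mu I$ is
$$\big(2\sin(\psi/2)\big)^b\,e^{\mathrm i(\psi-\pi)(b/2-1)},\qquad0<\psi<2\pi .$$
Its modulus is at most $4$, and its argument is at most $\alpha/2$ in absolute value. So $A=(N+N^\top)/2$ has spectrum in $[\mu,L]$. Since $\tan(\alpha/2)\le0.6\alpha$,
$$\|(N-A)x\|\le0.6\,\alpha\|Ax\| . \tag{15}$$

Let $q\in(0,1)$ solve $(1-q)^b=\mu q$. Then
$$1-q\le(5/\chi)^{1/2+\alpha/4\pi}\le1/2 .$$
Let $x^*$ be the unit vector proportional to $q^j$ for $j\ge0$ and zero for $j<0$. Then $(Nx^*)_j=0$ for $j\ge1$, and $(Nx^*)_0\ne0$. Hence $\mathcal K_t=\operatorname{span}(Nx^*,\dots,N^tx^*)$ has dimension $t$ and is supported on $j<t$. In particular, $\operatorname{dist}(x^*,\mathcal K_t)\ge q^t$.

*The instance.* Let $\mathcal Y=\mathcal K_T+\mathbb Rx^*$, $\mathcal X=\mathcal Y+A\mathcal Y$ and $d_0=\dim\mathcal X$. Let $A'$ be the compression of $A$ to $\mathcal X$; it agrees with $A$ on $\mathcal Y$. Choose an orthonormal basis $(b_j)$ of $\mathcal X$ whose first $t$ vectors span $\mathcal K_t$, for every $t\le T$.

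Let $U:\mathcal X\to\mathbb R^d$ be a uniformly random isometry. Put $u_j=Ub_j$, $\theta^*=Ux^*$, and
$$\mathcal L(\theta)=\tfrac12\big\langle\theta-\theta^*,\ \big(U(A'-\mu I)U^\top+\mu I\big)(\theta-\theta^*)\big\rangle .$$
Set $\xi=\alpha\mu q^T/(70\sqrt{d_0})$. For a point $\theta$, let $t=t(\theta)$ be the largest $j$ with $|\langle u_j,\theta\rangle|>\xi\|\theta\|$, or $0$ if there is none. Let
$$x=\sum_{j\le t}\langle u_j,\theta\rangle b_j,\qquad s=\|U^\top\theta-x\|\le\xi\sqrt{d_0}\,\|\theta\| .$$
If $t\le T$, then considering $\|\theta\|\ge2$ and $\|\theta\|<2$ separately gives
$$\|\theta-\theta^*\|\ge\max\{\|\theta\|-1,\ q^T-s\}\ge\tfrac14q^T\max\{\|\theta\|,2\}. \tag{16}$$

If $t\ge T$, answer the query $\theta$ with the exact gradient. Otherwise answer
$$v=UN(x-x^*)+\mu(\theta-Ux).$$
Since $N(x-x^*)\in\mathcal K_{t+1}$, this answer depends only on $\theta$, $t$ and $u_1,\dots,u_{t+1}$. To check (1), note that
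$$\nabla\mathcal L(\theta)=UA(x-x^*)+\mu(\theta-Ux)+U(A'-\mu I)(U^\top\theta-x),$$
and that $\|A(x-x^*)\|\le\|\nabla\mathcal L(\theta)\|+5s$. By (15),
$$\|v-\nabla\mathcal L(\theta)\|\le0.6\,\alpha\|\nabla\mathcal L(\theta)\|+7s .$$
By (16) and strong convexity, $7s\le0.4\,\alpha\|\nabla\mathcal L(\theta)\|$. So (1) holds.

*Progress of any method.* Treat the output as a query in round $T+1$. Simulate the method with modified answers, where in round $i$ the index $t(\theta)$ is computed using only $j<i$. The simulated queries of round $i$ then depend only on the method's coins and on $u_1,\dots,u_{i-1}$.

For such a query and any $j\ge i$, Markov's inequality gives
$$\Pr\big(|\langle u_j,\theta\rangle|>\xi\|\theta\|\big)\le\frac1{\xi^2(d-d_0)} .$$
Take $d\ge d_0+2(T+1)Qd_0/\xi^2$. With probability at least $1/2$, none of these events occurs. The real and simulated runs then coincide, and $t(\hat\theta)\le T$. By (16),
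$$\mathbb E\,\mathcal L(\hat\theta)-\mathcal L^*\ge\frac12\cdot\frac\mu2\cdot\frac{q^{2T}}4 .$$
Thus $q^{2T}\le16\varepsilon$. The theorem follows from $\log(1/q)\le2(1-q)$. ∎
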